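# An Exact Phase I Algorithm Using O(m log(m/δ)) Least-Squares Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic least-squares algorithm that, in exact real arithmetic, finds a basic solution of $Ax=b,\ x\ge0$ or a certificate of infeasibility in $O(m\log(m/\delta))$ pricing steps. Here $m$ is the number of rows, and $\delta$ is the least nonzero distance from a normalized column to the span of other columns. The bound holds for every real $b$, however degenerate, and $\delta$ need not be known. The best earlier bound we know of is $O(m^2\log(m/\delta))$. When pricing may return any improving column and $\delta\le 1/m$, the new bound is optimal up to a constant factor.

For an explicit matrix of full row rank with $Z$ nonzeros and circuit imbalance $\kappa$, the algorithm takes $O(m(Z+m^2)\log(m\kappa))$ real operations. The pricing bound extends to linear programs that have an optimal solution, with $\delta$ measured on the columns together with their costs.

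## 1 Introduction

Degeneracy troubles both pivoting methods and convergent methods. The former may stall. The latter approach a solution quickly, but the accuracy needed to identify an exact one depends on how nearly degenerate the right-hand side is. Leichner, Dantzig and Davis [12] removed stalling from Phase I by taking their weights from least-squares subproblems. On their test problems, the number of iterations was at most a few times the number of rows.

Strict improvement alone cannot guarantee such counts. The Lawson–Hanson algorithm [11], essentially the "no denominator" variation of [12], can take exponentially many iterations [5]. Here we develop a different least-squares algorithm whose iteration count is proportional to $m$ times a logarithmic measure of the columns, for every right-hand side.

Bounds that ignore the right-hand side go back to Tardos [14] and Vavasis and Ye [16]. When columns are available only through pricing, the best such bound we know is $O(m^2\log(m/\delta))$ pricing steps, due to Dadush, Végh and Zambelli [4]. Their method solves about $m$ approximate problems in turn. We remove this factor of $m$, so an exact answer costs the same order of pricing steps as a single approximate solve to accuracy $\delta/m$.

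The saving comes from keeping one least-squares problem for the whole computation and capping the scale at which a vector may enter it. Entries below the cap make a bounded determinant grow. An entry at the cap either removes a dimension from the search for a certificate or reduces the residual by a large factor. Only $O(m)$ entries of the second kind are needed.

Section 2 develops the subproblem, uses it to detect infeasibility and to construct an exact solution, and then treats costs and related work. Section 3 collects the upper bounds and proves the lower bound. Section 4 summarizes the results and their limits.

## 2 Finding a Feasible Solution

### 2.1 The Problem

We consider

$$Ax=b,\qquad x\ge 0, \tag{2-1}$$

where $A\in\Re^{m\times n}$, $m\ge2$, and every column has $\|A_j\|=1$. To *solve* (2-1) is to return either a solution whose positive components correspond to independent columns, or a vector $z$ with $A^Tz\ge0$ and $b^Tz<0$.

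A *pricing step* submits a vector $z$ and receives some column with $A_j^Tz<0$, or the answer that there is none. We assume nothing about which such column is returned. Following [1, 4], let

$$\delta=\min\{\operatorname{dist}(A_j,\operatorname{span}A_I)\;:\;I\subseteq\{1,\dots,n\},\ A_j\notin\operatorname{span}A_I\}. \tag{2-2}$$

Then $0<\delta\le1$, and deleting columns cannot decrease $\delta$. We write $L=\log(m/\delta)$, with natural logarithms. An *operation* is an exact real addition, subtraction, multiplication, division, comparison or square root.

### 2.2 Preliminaries

**Fact 2.1**
*If the columns of $A_I$ are independent and $A_Ig=r$, then $|g_j|\le\|r\|/\delta$ for all $j\in I$.*

**Proof:** Project the equation orthogonally to the columns of $A_I$ other than $A_j$. □

**Fact 2.2**
*Let (2-1) be feasible, $x\ge0$ and $u=b-Ax$. There is a $d$ with $x+d\ge0$, $Ad=u$ and $\|d\|_1\le m\|u\|/\delta$.*

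**Proof:** Let $x^*$ satisfy (2-1). Consider the polyhedron of vectors $d$ with $Ad=u$ in which each $d_j$ is zero or has the sign of $x_j^*-x_j$. It is pointed, and its vertices use independent columns. Write $x^*-x=d+d'$, where $d$ is a convex combination of vertices and $d'$ is a recession direction. Each $d_j$ lies between $0$ and $x^*_j-x_j$, so $x+d\ge0$. Fact 2.1, applied to the vertices, gives the norm bound. □

**Fact 2.3**
*Let $G$ be a set of columns. The cone $\{v:a^Tv\ge0\ \ \forall a\in G\}$ is generated by unit vectors $v$ such that*

$$a^Tv=0\quad\text{or}\quad a^Tv\ge\delta\qquad\text{for every }a\in G. \tag{2-3}$$

**Proof:** The cone is the sum of $G^\perp$ and a pointed cone in $\operatorname{span}G$. Unit vectors of $G^\perp$ satisfy (2-3). A unit extreme ray $v$ of the pointed cone is orthogonal to a set $I\subseteq G$ that spans a hyperplane of $\operatorname{span}G$. Hence $a^Tv=\operatorname{dist}(a,\operatorname{span}I)$ for $a\in G$. □

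**Fact 2.4**
*Let $P$ have columns $p_1,\dots,p_k\in\Re^m$, and let $H=I+PP^T$.*

**(a)** *$\min_h\left(\|p-Ph\|^2+\|h\|^2\right)=p^TH^{-1}p$, attained at $h=P^TH^{-1}p$.*

**(b)** *Appending a column $p$ multiplies $\det H$ by $1+p^TH^{-1}p$. Halving a column multiplies it by at least $1/4$.*

**(c)** *Let $k\ge m$. Repeatedly delete a column of least $p_i^TH^{-1}p_i$, updating $H$, until $m$ remain. This multiplies $\det H$ by at least $(ek/m)^{-m}$.*

**Proof:** Part (a) follows from the normal equations. Part (b) follows from $\det(H+\alpha pp^T)=(1+\alpha p^TH^{-1}p)\det H$ and $p_i^TH^{-1}p_i\le1$.

For (c), note that $\sum_ip_i^TH^{-1}p_i=\operatorname{tr}(I-H^{-1})<m$. A deletion from $j$ columns therefore multiplies the determinant by at least $1-m/j$. The product over $j=m+1,\dots,k$ is $\binom km^{-1}\ge(ek/m)^{-m}$. □

### 2.3 Least Squares with Anchored Weights

The subproblem of this section does not refer to $A$ or $b$. It receives vectors $q_1,q_2,\dots$, called *cuts*. It has a fixed *cap* $\Lambda\ge1$ and a subspace $S$, initially $\Re^m$, whose orthogonal projector is $\Pi$.

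Each cut has a weight

$$\lambda_i=\phi_i+w_i\xi_i,$$

where $\phi_i$ is its *frozen part*, $w_i$ its *scale* and $\xi_i$ its *multiplier*. A cut is *active* if $w_i>0$, and it then has a *target* $t_i\in\{1,4\}$. Let $P$ have the columns $p_i=w_iq_i$ of the active cuts, and let $f=\sum_i\phi_iq_i$. Define

$$z=\Pi(f+P\xi)=\Pi\sum_i\lambda_iq_i,\qquad F=\|z\|^2+\|\xi-t\|^2. \tag{2-4}$$

Initially there are no cuts and $z=0$. The state is changed by three procedures.

**Center.**

1. While some active cut has $\xi_i\le t_i/2$, halve $w_i$ and double $\xi_i$. We call this a *halving*.
2. If $400m$ cuts have entered since the last purge (or since the start), *purge* as follows. Select $m$ columns of $P$ by Fact 2.4(c). For every other active cut, add $w_i\xi_i$ to $\phi_i$ and set $w_i:=0$. For every selected cut, add $w_i(\xi_i-\frac12)$ to $\phi_i$, divide $w_i$ by 8, and set $\xi_i:=t_i:=4$.
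3. Find the unconstrained minimizer $\eta$ of $F$ over $\xi$. If $\eta>t/2$, set $\xi:=\eta$ and return $z$. Otherwise move $\xi$ toward $\eta$ until some $\xi_i$ first equals $t_i/2$, and go to 1.

**Enter$(q)$.** This requires $\|q\|\le1$ and $q^Tz\le0$. Solve

$$\rho^2=\min_h\left(\|\Pi(q-Ph)\|^2+\|h\|^2\right). \tag{2-5}$$

If $\rho\le1/(3\Lambda)$, set $w:=\Lambda$ and call the entry *saturated*. Otherwise set $w:=1/(3\rho)$. Replace $\xi$ by $\xi-wh$. Then append $q$ with scale $w$, multiplier 1, target 1 and frozen part 0.

**Restrict$(a)$.** Replace $S$ by $S\cap a^\perp$.

A *run* repeats the sequence Center, Enter, and possibly one Restrict. We let $N$ be the number of entries so far and $s$ the number of saturated entries.

**Theorem 2.5**
*Let $\nu_1$ and $\nu_4$ count the halvings of cuts with targets 1 and 4. At every moment of a run,*

**(a)** *$\|z\|\le\sqrt N/3$;*

**(b)** *$\nu_1+16\nu_4\le4N/9$, and so Center always terminates;*

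**(c)** *$0\le\lambda_i\le5\sqrt N\Lambda$ for all $i$, and $\lambda_N=\Lambda$ immediately after a saturated entry.*

**Proof:** When Center returns, $\xi>t/2$, and the normal equations give $P^Tz+\xi-t=0$. Enter therefore changes $F$ by

$$2w\left(z^T(q-Ph)-(\xi-t)^Th\right)+w^2\rho^2=2w\,q^Tz+w^2\rho^2\le\tfrac19 .$$

It changes each old multiplier by at most $w\|h\|\le w\rho\le1/3$. Hence $\xi\ge t/6$ at all times.

A halving leaves the weights unchanged. If $r=\xi_i/t_i\in[\frac16,\frac12]$, it lowers $F$ by

$$t_i^2\left((1-r)^2-(1-2r)^2\right)=t_i^2\,r(2-3r)\ge t_i^2/4 .$$

A purge leaves the weights unchanged and sets $\xi=t$. Neither a purge, Step 3 nor Restrict can increase $F$. Consequently

$$0\le F\le N/9-\nu_1/4-4\nu_4,$$

which proves (a) and the inequality in (b). Every return from Step 3 to Step 1 causes a halving, so Center terminates.

At a purge $\xi_i>1/2$, so frozen parts remain nonnegative. Every multiplier is at most $4+\sqrt F\le\frac{13}3\sqrt N$. A scale starts at no more than $\Lambda$, never increases, and is divided by 8 at each purge that it survives. Thus

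$$\lambda_i\le\tfrac{13}{3}\sqrt N\Lambda\left(1+\tfrac18+\tfrac1{64}+\cdots\right)\le5\sqrt N\Lambda .$$

The last assertion of (c) is immediate from Enter. □

### 2.4 The Number of Entries

**Theorem 2.6**
*At every moment of a run, $N\le34\,m\log(402\Lambda^2)+4s$.*

**Proof:** Let $H=I+PP^T$, formed without $\Pi$, and let $\gamma=\log(10/9)$. The purges divide the run into rounds. Fix a moment in some round, and let $D$ be the value of $\log\det H$ when that round began. Primes will denote counts within the round.

Call a cut that entered in this round *intact* if its entry was unsaturated and it has not been halved. There are at least $N'-s'-\nu_1'$ intact cuts. Let $H_0$ be $I$ plus the terms $p_ip_i^T$ of the active cuts with target 4, at their present scales. Since $\log4<16\gamma$, Fact 2.4(b) gives

$$\log\det H_0\ge D-16\gamma\nu_4' .$$

Obtain $H_l$ from $H_{l-1}$ by adding the term $pp^T$ of the $l$th intact cut $p=wq$. Scales never increase, so the matrix $\hat H$ that was current just before this cut entered satisfies $\hat H\succeq H_{l-1}$. Omitting $\Pi$ can only increase the minimum in (2-5). By Fact 2.4(a),

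$$p^TH_{l-1}^{-1}p\ \ge\ p^T\hat H^{-1}p\ \ge\ w^2\rho^2=\tfrac19 .$$

Each intact cut thus adds at least $\gamma$ to the logarithm of the determinant. The present $H$ dominates the last $H_l$, so

$$\log\det H\ge D+\gamma\,(N'-s'-\nu_1'-16\nu_4').$$

There are never more than $401m$ active cuts. By Fact 2.4(c) and the division by 8, a purge lowers $\log\det H$ by at most $m\log(401e\cdot64)<11.2\,m$. There have been at most $N/(400m)$ purges. Summing over rounds and using Theorem 2.5(b),

$$\log\det H\ \ge\ \left(\tfrac59\gamma-0.028\right)N-\gamma s\ \ge\ 0.03N-0.11s .$$

On the other hand, $\det H\le(\operatorname{tr}H/m)^m\le(402\Lambda^2)^m$. The result follows. □

**Corollary 2.7**
*Let $K\ge\max\{10^4,m\}$ and $\Lambda=K^{14}$. As long as $s\le2m$,*

$$N+1\le1000\,m\log K\le K^2,\qquad\|z\|\le K/3,\qquad\sum_i\lambda_i\le K^4\Lambda .$$

**Proof:** Theorem 2.6 gives $N\le m(212+952\log K)$. Also $\log K>9$ and $1000\log K\le K$. Now apply Theorem 2.5(a) and (c). □

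**Fact 2.8**
*A run with $N\ge1$ entries solves $O(N)$ least-squares subproblems and takes $O(m^2N)$ operations.*

**Proof:** The number of subproblems follows from Theorem 2.5(b). Store $\Pi$, $\tilde P=\Pi P$ and $M=(I+\tilde P\tilde P^T)^{-1}$. The solutions are

$$\eta=t-\tilde P^TM(\Pi f+\tilde Pt),\qquad h=\tilde P^TM\Pi q,$$

and they cost $O(m^2)$ operations. An entry, halving or restriction changes $M^{-1}$ by a matrix of rank at most two, so $M$ is updated in $O(m^2)$ operations. A purge needs $O(m)$ rank-one updates and $O(1)$ inversions. It costs $O(m^3)$ and occurs once in $400m$ entries. □

In Sections 2.5 and 2.6 we assume

$$K\ge\max\{10^4,\ m/\delta\},\qquad\Lambda=K^{14}. \tag{2-6}$$

Section 2.7 removes the need to know $\delta$.

### 2.5 Infeasibility

The first routine uses $z$ as a trial certificate. The columns that it enters are called *column cuts*, and they are collected in a set $G$.

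**Routine I.**

1. If $\Pi b=0$, stop and return $G$.
2. Center.
3. If $b^Tz\ge0$, Enter$(-\Pi b/\|\Pi b\|)$. Otherwise price $z$. If no column is returned, stop and return $z$. If $A_j$ is returned, add it to $G$ and Enter$(A_j)$.
4. If the entry was saturated, choose a column cut $q_i$ of largest weight among those with $\Pi q_i\ne0$, and Restrict$(q_i)$.
5. Go to 1.

**Theorem 2.9**
*Under (2-6), Routine I stops after $O(m\log K)$ pricing steps and $O(m^3\log K)$ other operations. It returns either a certificate of infeasibility or a set $G$ of $O(m\log K)$ columns whose cone contains $b$.*

**Proof:** Since $z\in S$, every cut meets the requirements of Enter.

Consider a saturated entry with $s\le m$. We claim that Step 4 finds a cut of weight at least $K^2$. If the entering cut is a column, then $q_N^Tz<0$ held before entry. So $\Pi q_N\ne0$, and $\lambda_N=\Lambda$.

Otherwise the entering cut came from $b$. Because $S$ only shrinks, every cut made from $b$ projects to a nonnegative multiple of $-\Pi b$. Hence

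$$z=\sum_{\text{column cuts}}\lambda_i\Pi q_i-\beta\,\frac{\Pi b}{\|\Pi b\|},\qquad\beta\ge\Lambda .$$

By Corollary 2.7, some column cut with $\Pi q_i\neq0$ has weight at least $(\Lambda-K)/K^2\ge K^2$. This proves the claim.

Each saturated entry therefore lowers $\dim S$. Thus $s\le m$, and Corollary 2.7 bounds the length of the run. Maintaining $\Pi q_i$ for all column cuts costs $O(m^2)$ per entry and $O(mN)$ per restriction. With Fact 2.8, this gives the operation count.

A vector returned in Step 3 is a certificate. Suppose instead that $G$ is returned and $b$ is outside its cone. By Farkas' Lemma and Fact 2.3, some unit vector $v$ satisfies (2-3) and $b^Tv<0$.

We show by induction that $v\in S$ throughout. If $v\in S$, then $q_l^Tv\ge0$ for every cut so far. The cut $q_i$ chosen in Step 4 therefore satisfies

$$K^2q_i^Tv\ \le\ \sum_l\lambda_lq_l^Tv\ =\ z^Tv\ \le\ K/3 .$$

So $q_i^Tv<1/K\le\delta$, and (2-3) forces $q_i^Tv=0$. Hence $v$ survives the restriction. At termination $\Pi b=0$ gives $b^Tv=0$, a contradiction. □

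### 2.6 Strict Improvement

Routine I establishes feasibility without producing a solution. We now assume that (2-1) is feasible and that $A$ is given explicitly, with $Z$ nonzeros. In the application, $A$ consists of the columns in $G$.

The second routine begins a new run, in which $S=\Re^m$ throughout. It maintains an approximation $x\ge0$ and an index set $E$ of independent columns. Let $Q$ be the orthogonal projector onto $(\operatorname{span}A_E)^\perp$. Each cut is a rescaled residual of a nonnegative point near $x$, and it is kept after $x$ has moved on.

**Routine II.**

0. Set $x:=0$ and $E:=\emptyset$.
1. {Begin a stage.} Set $u:=b-Ax$. If $u=0$, stop. Otherwise set $R:=K\|u\|$.
2. Center, and set $\sigma:=A^Tz$ and $x':=x$. For each $j$ with $\sigma_j>0$, set $x'_j:=\max\{x_j-R,0\}$. If $\min_j\sigma_j<0$, add $R$ to $x'_j$ for one minimizing index $j$.
3. Enter$\big((Ax'-b)/(K^3R)\big)$. If this is cut number $i$, record $x^i:=x'$ and $R_i:=R$. If the entry was unsaturated, go to 2.
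4. Using all cuts entered so far, form
$$W=\sum_i\frac{\lambda_i}{R_i},\qquad x^+=\frac1W\sum_i\frac{\lambda_i}{R_i}\,x^i .$$
5. *Case 1: some $j$ has $QA_j\ne0$ and $x_j^+\ge K^{-8}R$.* Add one such $j$ to $E$, and set $x:=x^+$.

   *Case 2: there is no such $j$.* Obtain $\bar x$ from $x^+$ by setting to zero every component with $QA_j\ne0$. Find the $g$ supported on $E$ that minimizes $\|b-A\bar x-Ag\|$, and set $x:=\bar x+g$.
6. Go to 1.

**Theorem 2.10**
*Let (2-1) be feasible and assume (2-6). Routine II keeps $x\ge0$, and each stage multiplies $\|u\|$ by at most $2K^{-5}$. It stops with $Ax=b$ after at most $2m$ stages and $O(m\log K)$ entries.*

**Proof:** We argue by induction over the stages. At the beginning of a stage we assume that fewer than $2m$ stages have been completed, that $R$ has never increased, and that

$$x\ge0,\qquad x_j\ge2R\quad\text{for all }j\in E. \tag{2-7}$$

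Corollary 2.7 then applies throughout the stage. Each pass through Step 2 increases at most one component. All the vectors $x$, $x'$ and $x^+$ are therefore supported on a common set of at most $K^2$ indices.

First we check the requirements of Enter. We have $\|x'-x\|_1\le K^2R$ and $\|u\|\le R$, so the cut has norm at most 1. Let $d$ be given by Fact 2.2. Since $d\ge-x$ and $\|d\|_1\le R$,

$$z^Tu=\sigma^Td\ \ge\ -\sum_{j:\sigma_j>0}\sigma_j\min\{x_j,R\}+R\min\{0,\min_j\sigma_j\}\ =\ \sigma^T(x'-x).$$

Hence $z^T(Ax'-b)=\sigma^T(x'-x)-z^Tu\le0$. By Corollary 2.7, the stage eventually reaches a saturated entry.

At that moment $x^+$ is a convex combination of nonnegative vectors, and $Ax^+-b=K^3z/W$. Since $\lambda_N=\Lambda$, we have $W\ge\Lambda/R$. Therefore

$$\|b-Ax^+\|\le K^{-10}R. \tag{2-8}$$

Every $R_i$ is at least $R$, so $W\le K^4\Lambda/R$. The last point $x^N$ thus has coefficient at least $K^{-4}$ in $x^+$. The other points are nonnegative, and $x_j^N\ge x_j-R$. By (2-7),

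$$x_j^+\ge K^{-4}R\qquad\text{for all }j\in E. \tag{2-9}$$

Let $R'$ be $K$ times the norm of the residual after Step 5.

*Case 1.* By (2-8), $R'\le K^{-9}R$. Every index in the enlarged $E$ has $x_j\ge K^{-8}R\ge2R'$, so (2-7) is preserved.

*Case 2.* At most $K^2$ components are removed, each less than $K^{-8}R$. So $r=b-A\bar x$ satisfies $\|r\|\le2K^{-6}R$. Since $Ag=(I-Q)r$, Fact 2.1 gives $|g_j|\le2K^{-5}R$. Since $QA\bar x=0$, the new residual is $Qr=Qb$, and

$$R'=K\|Qb\|\le2K^{-5}R. \tag{2-10}$$

By (2-9), each $j\in E$ now has $x_j\ge(K^{-4}-2K^{-5})R\ge2R'$. The other components are nonnegative, so (2-7) is preserved.

In both cases $R'\le2K^{-5}R$. It remains to count the stages. If a stage begins with $u=Qb\ne0$, then (2-10) is impossible, and Case 1 must occur. This is the situation at the start and after every Case 2. So each Case 2 immediately follows a Case 1.

Case 1 occurs at most $m$ times, because the columns in $E$ are independent. If $2m$ stages are completed, the last is a Case 2 with $Q=0$. Then $u=0$ and the routine stops. □

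**Corollary 2.11**
*Under the same conditions, a basic solution is found in $O(m(Z+m^2)\log K)$ operations.*

**Proof:** Steps 2 and 3 cost $O(Z+m^2)$ per entry, amortized as in Fact 2.8. Store $x^i$ only for active cuts, and maintain the sums $\sum_i\phi_ix^i/R_i$ and $\sum_i\phi_i/R_i$. This costs $O(mn)$ per purge, which is $O(Z)$ per entry. Step 4 then combines $O(m)$ vectors, each with at most $N$ nonzeros, in $O(mN)$ operations.

Maintain a QR factorization of $A_E$ and the vectors $QA_j$ for the at most $N$ indices used. This costs $O(m^2)$ per new index and $O(mN+m^2)$ per stage. Since there are at most $2m$ stages, the total is $O((Z+m^2)N+mZ+m^3)$.

Finally, process the at most $N$ positive components of $x$ one at a time, keeping an independent set of columns. When a dependence appears, move along it until a component vanishes. With factorization updates, this costs $O(m^2N)$ in all. □

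### 2.7 The Phase I Algorithm

**Algorithm Pseudocode**

0. Set $K:=\max\{10^4,m\}$.
1. Set $\Lambda:=K^{14}$ and run Routine I. If it returns a certificate, output it and stop.
2. Run Routine II on the columns in $G$. If it stops, reduce $x$ to a basic solution, output it and stop.
3. If either routine is abandoned, set $K:=K^2$ and go to 1.

A routine is *abandoned* if a cut fails the requirements of Enter, a restriction has no candidate, $x$ acquires a negative component, or $s$ exceeds $2m$.

Three observations complete the analysis.

1. Every output is correct, whatever the value of $K$. A certificate has passed pricing, and a solution has $x\ge0$ and $u=0$.
2. Corollary 2.7 and Fact 2.8 do not involve $\delta$. An abandoned attempt therefore obeys the same cost bounds as a successful attempt with the same $K$.
3. No routine is abandoned once $K\ge m/\delta$. Since $\log K$ doubles between attempts, the last attempt has $\log K=O(L)$, and its cost bounds dominate the sum.

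### 2.8 Variations

**Costs**

Consider the pair of linear programs

$$\min\{c^Tx:Ax=b,\ x\ge0\},\qquad\max\{b^Ty:A^Ty\le c\}. \tag{2-11}$$

A pricing step now submits $y$ and receives some $(A_j,c_j)$ with $A_j^Ty>c_j$, if one exists. Let $a_j\in\Re^{m+1}$ be $(-A_j,c_j)$ normalized, and let $a_0=(0,1)$. Let $\delta_c$ be the number (2-2) for $a_0,a_1,\dots,a_n$.

Run Routine I in $\Re^{m+1}$, starting with $G=\{a_0\}$. Omit Step 1, write $z=(y,\tau)$, and replace Step 3 by the following.

- If $\tau\le0$, Enter$(a_0)$.
- If $\tau>0$, price $y/\tau$. If column $j$ is returned, add $a_j$ to $G$ and Enter$(a_j)$.
- Otherwise $y/\tau$ is dual feasible. Let $\zeta$ be the best dual value found so far, including this one, and let $g=(b,-\zeta)$. If $\Pi g=0$, stop. Otherwise Enter$(\Pi g/\|\Pi g\|)$.

After stopping, apply Routine II to the columns in $G$ with right-hand side $-g$.

**Theorem 2.12**
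*If (2-11) has an optimal solution, this variation finds optimal $x$ and $y$ in $O(m\log(m/\delta_c))$ pricing steps and $O(m^3\log^2(m/\delta_c))$ other operations.*

**Proof:** As in Section 2.7, we may assume (2-6) with $m+1$ and $\delta_c$. Every cut satisfies $q^Tz\le0$ by construction. Each earlier vector $g$ equals the current one plus a nonnegative multiple of $a_0$.

Call a unit vector $v$ *admissible* if it satisfies (2-3), with $\delta_c$, for every column ever in $G$, and $g^Tv\ge0$ for every $g$ formed. Let $y^*$ be optimal, with value $\zeta^*$. On the cone $\{v:a_j^Tv\ge0,\ 0\le j\le n\}$, the linear function $(b,-\zeta^*)^Tv$ is nonpositive, and it vanishes at $(y^*,1)$. Decompose that point into the generators of Fact 2.3. One of them, $v^*$, has $a_0^Tv^*\ge\delta_c$ and $(b,-\zeta^*)^Tv^*=0$. Since $\zeta\le\zeta^*$, it is admissible.

We show by induction that every admissible vector stays in $S$. At a saturated entry,

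$$z=\sum_{\text{column cuts}}\lambda_i\Pi q_i+\alpha\Pi a_0+\beta\Pi g,\qquad\alpha,\beta\ge0,$$

where the last two terms collect the cuts made from vectors $g$, if any. Multiplying by $v^*$ gives $\alpha\le\|z\|/\delta_c\le K^2$.

If the entering cut came from $g$, then $\beta\|\Pi g\|\ge\Lambda$. Otherwise it is a column of weight $\Lambda$ with nonzero projection; for $a_0$ this holds because $v^*\in S$. In either case, some column cut with nonzero projection has weight at least $(\Lambda-2K^2)/K^2\ge K^2$. As in Theorem 2.9, the restriction lowers $\dim S$ and retains every admissible vector. Corollary 2.7 then shows that the routine stops within the stated number of pricing steps.

At termination $\Pi g=0$. A generator from Fact 2.3 for $G$ with $g^Tv>0$ would be admissible, hence in $S$, which is impossible. By Farkas' Lemma, $-g$ lies in the cone of $G$. Routine II therefore yields $x\ge0$ and $x_0\ge0$ with $Ax=b$ and $c^Tx+x_0=\zeta$. By weak duality, $x$ and the best dual point are optimal. The operation count follows from Corollary 2.11 with $Z=O(m^2\log K)$. □

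### 2.9 Discussion

Several ingredients are due to others. Fact 2.2 is a standard proximity estimate. The set $E$ follows the variable fixing of Tardos [14] and the abundant arcs of Orlin [13]. Fujishige, Kitahara and Végh [7] used such arguments to bound the Lawson–Hanson iterations, with polynomial rather than logarithmic dependence on a circuit imbalance.

Sections 2.3 and 2.4, taken alone, are a cutting-plane method with a determinant as its measure of progress, in the tradition of Vaidya [15]. We claim no new bound for approximate solution. The optimal number of cuts at $O(m^2)$ operations each was obtained with randomization in [10] and deterministically in [17]. We gave a separate construction because we need Theorem 2.6 to hold in the presence of caps and restrictions.

Carrying progress across reductions in dimension appears in the maximum-support algorithms of [3], in Jiang's method for rational minimizers [9], and in Ene and Nguyen's method for submodular functions [6]. Routine I applies that idea to arbitrary real columns.

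Routine II is a form of iterative refinement for linear programs [8]. Its new feature is that all the refinements share one budget of entries. Earlier cuts remain valid at every later scale. Because they come from nonnegative points, (2-9) prevents them from destroying the large components already found.

## 3 Computational Bounds

### 3.1 Upper Bounds

**Theorem 3.1**
*For every real $b$, and without knowledge of $\delta$, the algorithm of Section 2.7 solves (2-1) using $O(mL)$ pricing steps and $O(mL)$ least-squares subproblems. It takes*

**(a)** *$O(m^3L^2)$ other operations if the columns are available only through pricing;*

**(b)** *$O(m(Z+m^2)L)$ operations in all if $A$ is explicit with $Z$ nonzeros.*

**Proof:** Combine Theorem 2.9, Theorem 2.10, Corollary 2.11 and the observations of Section 2.7. Routine II reads only the columns in $G$ and makes no further pricing requests. In (a), those columns have $O(m^2L)$ nonzeros. In (b), they have at most $Z$, and a pricing step costs $O(Z)$. □

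The *circuit imbalance* $\kappa$ is the largest ratio $|g_i/g_j|$ of nonzero components in a null vector $g$ of $A$ with minimal support. We set $\kappa=1$ if the columns are independent.

**Corollary 3.2**
*Let $A$ have full row rank and $Z$ nonzeros, with nonzero columns that need not be normalized. For every real $b$, (2-1) can be solved in $O(m(Z+m^2)\log(m\kappa))$ operations.*

**Proof:** Find a nonsingular $m\times m$ submatrix $B$, its inverse, and the column norms of $\hat A=B^{-1}A$. This takes $O(mZ+m^3)$ operations. Apply the algorithm to the normalized columns of $\hat A$ and to $B^{-1}b$, keeping $\hat A$ in factored form. Products with $\hat A$ or $\hat A^T$ cost $O(Z+m^2)$. A certificate $z$ corresponds to $B^{-T}z$ for the original system.

It remains to show $\delta\ge1/(m\kappa^2)$. The coefficients expressing a column in any basis have absolute value at most $\kappa$. Thus $\|\hat A_j\|\le\sqrt m\,\kappa$. Since $\hat A$ contains an identity matrix, the inverse of any basis of $\hat A$ also has entries bounded by $\kappa$.

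Given $\hat A_j\notin\operatorname{span}\hat A_I$, extend $\hat A_j$ and a basis of $\hat A_I$ to a basis of $\hat A$. The row of its inverse belonging to $j$ vanishes on $\hat A_I$, equals 1 on $\hat A_j$, and has norm at most $\sqrt m\,\kappa$. So $\operatorname{dist}(\hat A_j,\operatorname{span}\hat A_I)\ge1/(\sqrt m\,\kappa)$. Dividing by $\|\hat A_j\|$ completes the proof. □

For $n=O(m)$ the bound is $O(m^3\log(m\kappa))$, without fast matrix multiplication. The feasibility algorithm of Dadush, Natura and Végh [2] makes $O(m)$ calls to an approximate solver. With the fast solvers used there, it takes about $m^{\omega+1}\log(m\kappa)$ operations in this case, where $\omega\ge2$ is the exponent of matrix multiplication.

### 3.2 A Lower Bound

**Theorem 3.3**
*Let $0<\delta_0\le1/2$ and $r=\lfloor\log_4(1/(2\delta_0))\rfloor$. Suppose an algorithm sees the columns only through pricing, and solves every instance with $m$ rows and $\delta\ge\delta_0$ for every choice of pricing answers. Then it needs at least $\lfloor m/2\rfloor(r+1)$ pricing steps in the worst case.*

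**Proof:** Take $\lfloor m/2\rfloor$ orthogonal planes. In each, take as columns the unit vectors whose angles are multiples of $2\pi/M$, where $M=8\cdot4^r$. Then $\delta\ge\sin(2\pi/M)\ge4/M\ge\delta_0$. Let the component of $b$ in each plane be $-e$, where $e$ is the column at angle 0 in that plane. This instance is feasible.

In each plane the adversary keeps an arc $J$, initially $[-\pi/4,\pi/4]$. A query that vanishes in every plane receives the answer that there is no column. Any other query is answered in one plane where its component $z'$ is nonzero. The first $r$ answers in a plane are as follows.

- If $e^Tz'<0$, return $e$.
- Otherwise $z'$ has an angle $\varphi\in[-\pi/2,\pi/2]$. Let $\alpha<\beta$ be the points one quarter and three quarters of the way along $J$. If $\varphi>\alpha$, return the column at angle $\alpha-\pi/2$ and replace $J$ by its first quarter. If $\varphi\le\alpha$, return the column at angle $\beta+\pi/2$ and replace $J$ by its last quarter.

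These angles are multiples of $2\pi/M$, since $J$ initially has length $2\cdot4^r$ in that unit. Each returned column has negative product with $z'$ and nonnegative product with all of the remaining arc. Later answers in the plane are arbitrary valid ones.

After fewer than $\lfloor m/2\rfloor(r+1)$ steps, some plane has been used at most $r$ times. Any direction in its arc certifies infeasibility of the instance made up of the returned columns alone. That instance also has $\delta\ge\delta_0$ and is consistent with every answer. The algorithm therefore cannot stop. □

When $\delta_0\le1/m$, we have $\log(m/\delta_0)\le2\log(1/\delta_0)$. Theorems 3.1 and 3.3 then agree up to a constant factor.

## 4 Summary and Conclusions

In exact real arithmetic, Phase I can be solved with $O(m\log(m/\delta))$ pricing steps and least-squares subproblems, for every right-hand side. This improves the bound of [4] by a factor of $m$. It is optimal for $\delta\le1/m$ when pricing may return any improving column. The same count, with $\delta_c$ in place of $\delta$, holds for linear programs that have an optimal solution.

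These results concern a new algorithm, and give no bound for the original algorithm of [12]. The constants are large, and we have not implemented the method or analyzed its rounding errors or bit complexity.

**Future Work**

The bound in Theorem 2.12 depends on the costs through $\delta_c$. It would be valuable to know whether Corollary 3.2 holds for optimization with arbitrary real $c$. It is also open whether Theorem 3.1(a) can be reduced to $O(m^3L)$, and whether pricing that always returns the best column can beat the bound of Theorem 3.3.

## References

[1] **T. Brunsch & H. Röglin (2013)**, "Finding Short Paths on Polytopes by the Shadow Vertex Algorithm", *Proc. ICALP*.

[2] **D. Dadush, B. Natura & L.A. Végh (2020)**, "Revisiting Tardos's Framework for Linear Programming: Faster Exact Solutions Using Approximate Solvers", *Proc. FOCS*.

[3] **D. Dadush, L.A. Végh & G. Zambelli (2020)**, "Rescaling Algorithms for Conic Feasibility", *Math. Oper. Res.* 45; arXiv:1611.06427.

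[4] **D. Dadush, L.A. Végh & G. Zambelli (2022)**, "On Finding Exact Solutions of Linear Programs in the Oracle Model", *Proc. SODA*; arXiv:2606.11820.

[5] **Y. Disser & N. Mosis (2026)**, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method", arXiv:2611.12680.

[6] **A. Ene & H.L. Nguyen (2026)**, "A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization", arXiv:2610.25403.

[7] **S. Fujishige, T. Kitahara & L.A. Végh (2023)**, "An Update-and-Stabilize Framework for the Minimum-Norm-Point Problem", *Proc. IPCO*; arXiv:2211.02560.

[8] **A.M. Gleixner, D.E. Steffy & K. Wolter (2016)**, "Iterative Refinement for Linear Programming", *INFORMS J. Comput.* 28.

[9] **H. Jiang (2022)**, "Minimizing Convex Functions with Rational Minimizers", *J. ACM* 70.

[10] **H. Jiang, Y.T. Lee, Z. Song & S.C. Wong (2020)**, "An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications", *Proc. STOC*; arXiv:2004.04250.

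[11] **C.L. Lawson & R.J. Hanson (1974)**, *Solving Least Squares Problems*, Prentice-Hall.

[12] **S.A. Leichner, G.B. Dantzig & J.W. Davis (1992)**, "A Strictly Improving Phase I Algorithm Using Least-Squares Subproblems", Technical Report SOL 92-1, Stanford University.

[13] **J.B. Orlin (1993)**, "A Faster Strongly Polynomial Minimum Cost Flow Algorithm", *Oper. Res.* 41.

[14] **É. Tardos (1986)**, "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs", *Oper. Res.* 34.

[15] **P.M. Vaidya (1996)**, "A New Algorithm for Minimizing Convex Functions over Convex Sets", *Math. Prog.* 73.

[16] **S.A. Vavasis & Y. Ye (1996)**, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix", *Math. Prog.* 74.

[17] "Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration" (2026), arXiv:2612.37288.
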